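# Locating Gross Corruption in Noisy Low-Rank Tensors: A Sharp Threshold and Two Rank Barriers

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how large a gross error must be before it can be located in a noisy low-rank tensor. The observation is an $n\times\dots\times n$ tensor of fixed order $K\ge2$. It is the sum of a tensor with multilinear rank at most $r$ and incoherence $\mu$, a fixed sparse corruption, and Gaussian noise of known variance $\sigma^2$. Nothing is assumed about singular values. Put $h=\mu r/n$, and allow $k\le c/h$ corruptions per fiber and $k^{K-1}$ per slice.

If $kh=o(1)$, $\sqrt n\,h^{K/2}=o(\sqrt{\log n})$, and there are at most $nk^{K-1}/(4K)$ corruptions, their support can be recovered at the same threshold as when the low-rank part is known, including the constant. For larger $h$ and at least polylogarithmic $r$, the threshold is $\sigma\sqrt n\,h^{K/2}$ up to logarithmic factors, even for a single corrupted entry. A polynomial-time algorithm succeeds at magnitudes of order $\sigma(\sqrt{\log n}+\sqrt n\,h)$. For the same ranks, polynomials of degree up to $h^2n$ cannot improve on $\sigma\sqrt n\,h$ by more than logarithmic factors. Thus the statistical barrier lies at $\mu r\approx n^{1-1/K}$, while the low-degree barrier stays at $\mu r\approx\sqrt n$ for every order.

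## 1 Introduction

In video surveillance, network monitoring and the analysis of trade flows, data form a tensor with a low-rank background and a few grossly wrong entries. These entries are often the object of interest. Gu, Gui and Han [12] studied the model

$$\mathcal Y=\mathcal W^*+\mathcal V^*+\mathcal E, \tag{1}$$

where $\mathcal W^*$ has low multilinear rank, $\mathcal V^*$ has $s$ nonzero entries of arbitrary size, and the $N=n^K$ entries of $\mathcal E$ are independent $N(0,\sigma^2)$ variables. They asked for an error bound on each component separately. They also asked which sizes, ranks and corruption levels permit exact recovery of the support of $\mathcal V^*$.

Their answer goes through a Frobenius-norm bound of order $\sigma\sqrt{rn^{K-1}}+\sigma\sqrt{s\log N}$, under a restricted eigenvalue assumption. Such a bound certifies only entries larger than itself. If $\mathcal W^*$ were known, the support could be recovered once the corruptions exceed the *oracle threshold*

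$$a_0=\sigma\big(\sqrt{2\log N}+\sqrt{2\log s}\big). \tag{2}$$

We therefore ask: (i) when is an unknown background free, so that (2) remains the threshold? (ii) what does it cost otherwise? (iii) can the best threshold be reached efficiently?

We answer these questions for incoherent backgrounds with arbitrary singular values. This matters because a component too weak to be estimated can still imitate a gross error. Let $h=\mu r/n$. Under the sparsity conditions of Section 3, for $r\ge C(\log n)^{K-1}$ and up to logarithmic factors, the results are as follows.

| Procedures | Smallest locatable corruption | Background is free up to |
|---|---|---|
| All estimators | $\sigma(\sqrt{\log n}+\sqrt n\,h^{K/2})$ | $\mu r\approx n^{1-1/K}$ |
| Polynomial time (upper bound), degree at most $h^2n$ (lower bound) | $\sigma(\sqrt{\log n}+\sqrt n\,h)$ | $\mu r\approx n^{1/2}$ |

In the free regime we obtain the exact constant in (2). For matrices the two rows coincide. For $K\ge3$, tensor structure lowers the statistical threshold, but low-degree methods gain essentially nothing over treating each matrix face separately.

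Section 2 discusses earlier work, and Section 3 fixes notation. Section 4 states the results, Section 5 gives the algorithm, and Section 6 concludes. The proofs are in the appendices.

## 2 Related Work

Exact separation of low-rank and sparse matrices without noise was established in [6, 7, 13]. Frobenius-norm bounds with noise appear in [2] for matrices and in [12] for tensors. Entrywise guarantees were later obtained in [9] for matrices with randomly placed and signed outliers, in [10] for noiseless tensors, and in [5, 19] for noisy tensors. Cai, Li and Xia [5] also recover the support, and [11] studies the detection of randomly placed anomalies in matrices. The noisy entrywise results of [5, 9, 19] require the smallest singular value to lie well above the noise, and they depend on the condition number. We make neither restriction. To our knowledge, the sharp constant in this generality and the second terms in the table are new.

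Three lower bounds are related to ours. Zhu [23] showed that weak factors limit the estimation of a single matrix entry. Chen [8] derived a computational barrier near $r=\sqrt n$ for noiseless matrix decomposition from the planted clique conjecture. Our matrix barrier is information-theoretic and needs only one corrupted entry. Zhang and Xia [22] located the statistical and computational limits for estimating the low-rank tensor itself.

We use several existing ideas. The threshold (2) is classical for sparse vectors; see [4]. Our predictor is a norm-constrained relative of principal component regression [3]. Cleaning with decreasing thresholds comes from [16], and splitting a Gaussian observation is the device called data fission in [15]. The lower bound treats the background as a spin synchronization problem, as in information percolation [1, 17]. It uses a dual certificate in the style of [18, 20]. See [14] for low-degree polynomials as a model of efficient computation.

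## 3 Notation and Background

Tensors have order $K\ge2$ and side length $n$. Constants $c,C>0$ depend only on $K$ unless stated otherwise. A *fiber* is obtained by fixing all indices but one, a *slice* by fixing one index, and a *face* by fixing all but the first two. The mode-$j$ space of a tensor is the span of its mode-$j$ fibers. We write $\mathcal A\times_1\boldsymbol\alpha$ for contraction of the first mode with a vector.

The injective norm $\|\mathcal A\|$ is the largest inner product of $\mathcal A$ with a tensor product of unit vectors. It is the spectral norm for matrices and the Euclidean norm for vectors. If $\mathcal G$ is a standard Gaussian tensor of order at most $K$ with side lengths at most $p$, a net argument [21] gives

$$\mathbb P\big(\|\mathcal G\|>C(\sqrt p+\sqrt\ell)\big)\le e^{-\ell}\qquad(\ell>0). \tag{3}$$

**Backgrounds.** Let $1\le r\le hn$ and $h\le1$. The class $\mathbb W(r,h)$ consists of tensors whose mode spaces have dimension at most $r$ and whose mode projectors have all diagonal entries at most $h$. This is the usual incoherence condition with $h=\mu r/n$. Throughout,

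$$H=h\sqrt n=\mu r/\sqrt n .$$

**Corruptions.** Let $1\le k\le n$ and $s\ge1$. A set of entries is *admissible* if it has at most $k$ elements in each fiber and at most $k^{K-1}$ in each slice. The class $\mathbb V(k,s,a)$ consists of tensors with admissible support of size at most $s$ whose nonzero entries have modulus at least $a$. As in [12], $\mathcal W^*$ and $\mathcal V^*$ do not depend on the noise.

The minimax risk and the threshold are

$$\mathfrak R(a)=\inf_{\widehat S}\ \sup_{\mathcal W^*\in\mathbb W(r,h),\ \mathcal V^*\in\mathbb V(k,s,a)}\mathbb P\big(\widehat S\ne\operatorname{supp}\mathcal V^*\big),\qquad a^*=\inf\{a:\mathfrak R(a)\le1/4\}.$$

Estimators may be randomized and may use $\sigma,r,h,k$.

We will assume that $kh$ is at most a small constant. Some such condition is needed. A tensor that is constant on a cube of side $\lceil1/h\rceil$ and zero elsewhere lies in $\mathbb W(1,h)$. It is also an allowed corruption if $k\ge\lceil1/h\rceil$ and $s\ge\lceil1/h\rceil^K$.

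## 4 Main Results

### 4.1 Entrywise Bounds

We begin with a bound on the background in the maximum norm.

**Theorem 1.** *There is $c_0>0$ such that the following holds when $kh\le c_0$. Let $\mathcal W^*\in\mathbb W(r,h)$, and let $\mathcal V^*$ have admissible support. Each of the two estimators in Section 5 satisfies $\|\widehat{\mathcal W}-\mathcal W^*\|_\infty\le\delta$ with probability at least $1-1/N$, where*

1. *$\delta=C\sigma\big(\sqrt n\,h^{K/2}+\sqrt{kh\log N}\big)$ for the tensor estimator;*
2. *$\delta=C\sigma\big(\sqrt n\,h+\sqrt{kh\log N}\big)$ for the facewise estimator, which runs in polynomial time.*

The facewise estimator needs only the bound of $k$ corruptions per fiber. With either estimator and its value of $\delta$, define

$$\widehat S=\big\{e:\ |\mathcal Y_e-\widehat{\mathcal W}_e|>\sigma\sqrt{2\log N}+\delta\big\},\qquad \widehat{\mathcal V}=(\mathcal Y-\widehat{\mathcal W})\,\mathbf 1_{\widehat S}.$$

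**Theorem 2.** *Under the conditions of Theorem 1, let $\mathcal V^*\in\mathbb V(k,s,a)$ with $a\ge0$. With probability $1-O(1/\sqrt{\log N})$, we have $\widehat S\subseteq\operatorname{supp}\mathcal V^*$ and*

$$\|\widehat{\mathcal V}-\mathcal V^*\|_F\le2\sqrt s\,\big(\sigma\sqrt{2\log N}+\delta\big). \tag{4}$$

*On the same event, $\widehat S=\operatorname{supp}\mathcal V^*$ if $a>a_0+2\delta+\sigma(\log N)^{1/4}$.*

Inequality (4) is a separate bound for the corruption, of the kind sought in [12]. It does not contain the term $\sigma\sqrt{rn^{K-1}}$.

### 4.2 The Sharp Threshold

The next theorem answers question (i).

**Theorem 3.** *Fix $\eta\in(0,1)$, and let $n\to\infty$. There is $c_\eta>0$, depending on $K$ and $\eta$, such that:*

1. *If $kh\le c_\eta$, $\sqrt n\,h^{K/2}\le c_\eta\sqrt{\log n}$ and $a\ge(1+\eta)a_0$, then $\mathfrak R(a)\to0$. A polynomial-time estimator achieves this if also $H\le c_\eta\sqrt{\log n}$.*
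2. *If $s\le nk^{K-1}/(4K)$ and $a\le(1-\eta)a_0$, then $\mathfrak R(a)\to1$. This holds even if $\mathcal W^*=0$ is known.*

Part 1 does not require that the rank or the mode spaces of $\mathcal W^*$ can be recovered.

### 4.3 The Two Barriers

We now show that the first term of $\delta$ is needed in both parts of Theorem 1. One theorem covers statistical and low-degree lower bounds. By a polynomial of degree $D=\infty$ we mean any square-integrable function.

**Theorem 4.** *Fix $\gamma>0$. There are constants $C$, depending on $K$, and $c_\gamma>0$, depending on $K$ and $\gamma$, with the following property. Let $H\ge C$ and $1\le D\le\infty$, and put*

$$d=\min(D,n),\qquad \Phi=H^{K/2}d^{1/2-K/4}.$$

*Suppose that $a>0$ satisfies one of these conditions:*

1. *$a\le c_\gamma\,\sigma\min(H^{2/3},\Phi)$;*
2. *$r\ge C(\log H)^{K-1}$ and $a\le c_\gamma\,\sigma\min(H,\Phi)/(\log H)^{K(K-1)}$.*

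*Then there are two priors on $(\mathcal W^*,\mathcal V^*)$, both with $\mathcal W^*\in\mathbb W(r,h)$. Under the first, $\mathcal V^*=0$. Under the second, $\mathcal V^*$ has one nonzero entry, of modulus $a$, at a fixed position. Every polynomial $f(\mathcal Y)$ of degree at most $D$ satisfies*

$$|\mathbb E_0f-\mathbb E_1f|\le\gamma\sqrt{\mathbb E_0f^2+\mathbb E_1f^2}. \tag{5}$$

Under these priors, the corruption reverses the sign of one entry of the background. That sign is determined by the remaining entries, but only through a chain of components, each of which lies below the noise level.

For $D=\infty$ we have $\Phi=\sqrt n\,h^{K/2}\le H$. Applying (5) to indicator functions shows that $\mathfrak R(a)\ge(1-\sqrt2\gamma)/2$. Together with Theorem 2 and part 2 of Theorem 3 for $s=1$, this answers question (ii).

**Corollary 1.** *Let $kh\le c_0$ and $n\ge C$. Then $a^*\le C\sigma(\sqrt{\log n}+\sqrt n\,h^{K/2})$. If $r\ge C(\log n)^{K-1}$, then*

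$$a^*\ge c\,\sigma\Big(\sqrt{\log n}+\frac{\sqrt n\,h^{K/2}}{(\log n)^{K(K-1)}}\Big).$$

*If $K\ge3$ and $h\le n^{-1/(3K-4)}$, then for every $r\ge1$,*

$$a^*\asymp\sigma\big(\sqrt{\log n}+\sqrt n\,h^{K/2}\big).$$

The last claim follows from condition 1, because $\sqrt n\,h^{K/2}\le H^{2/3}$ in this range. When $H$ is too small for Theorem 4, the term $\sqrt{\log n}$ dominates.

For $K\ge3$, the background therefore stops being free at $\mu r\asymp n^{1-1/K}(\log n)^{1/K}$. For matrices with $r\ge C\log n$, condition 2 places the transition at $\mu r=\sqrt{n\log n}$, up to a factor $O((\log\log n)^2)$.

For $D\le H^2$ we have $\Phi\ge H$. This gives our answer to question (iii).

**Corollary 2.** *Let $kh\le c_0$ and $n\ge C$. A polynomial-time algorithm recovers the support with probability $1-o(1)$ if $a\ge C\sigma(\sqrt{\log n}+H)$. If $H\ge C$, $r\ge C(\log n)^{K-1}$ and $a\le c_\gamma\sigma H/(\log n)^{K(K-1)}$, then there are priors as in Theorem 4 for which every polynomial of degree at most $H^2$ satisfies (5).*

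Inequality (5) also applies to $f$ minus a constant. For small $\gamma$, the difference between the two means of $f$ is thus a small fraction of the larger standard deviation.

For example, take $K=3$, $\mu=4$, $r=n^{0.6}$ and $kh=o(1)$. The support can be recovered just above the oracle threshold. Yet polynomials of degree $n^{0.2}$ cannot detect a corruption of size $\sigma n^{0.1}/\operatorname{polylog}n$, even at a known position.

The backgrounds in Theorem 4 have only polylogarithmic rank. If $h\ge4r/n$, they can be padded to rank exactly $r$. Carry out the construction on half of the indices of each mode, and place disjoint constant cubes of any fixed magnitude on the other half. Only the constants change.

## 5 Algorithm

**Predicting one entry.** Given a tensor $\mathcal Z$ and a position $\omega=(i_1,\dots,i_K)$, extract three disjoint pieces:

- $\mathcal Z^\circ$, where every index differs from the corresponding index of $\omega$;
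- $\mathcal Z'$, of order $K-1$, where the first index equals $i_1$ and all the others differ;
- the vector $\mathbf y$, where the first index differs from $i_1$ and all the others agree.

Let $\mathcal B$ minimize $\|\mathcal Z^\circ-\mathcal B\|$ among tensors whose mode spaces have dimension at most $r$. Let $\Pi$ be the tensor product of the projectors onto the mode spaces $2,\dots,K$ of $\mathcal B$. The prediction is

$$P_\omega(\mathcal Z)=\langle\widehat{\boldsymbol\alpha},\mathbf y\rangle,\qquad \widehat{\boldsymbol\alpha}\in\arg\min_{\|\boldsymbol\alpha\|_2\le\sqrt{2h}}\|\Pi\mathcal Z'-\mathcal B\times_1\boldsymbol\alpha\|. \tag{6}$$

**Independent copies.** Suppose $X\sim N(m,v)$, and draw an independent $\xi\sim N(0,v)$. Then $X+\xi$ and $X-\xi$ are independent $N(m,2v)$ variables. Keep one and split the other again. Applied entrywise to $\mathcal Y$, this gives independent copies

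$$\mathcal Y^{(t)}=\mathcal W^*+\mathcal V^*+\mathcal E^{(t)},\qquad t=1,2,\dots,$$

with noise variances $\sigma_t^2=2^t\sigma^2$. For a constant $C_1$ fixed in Appendix A, put

$$\ell_t=3\log N+t,\qquad\tau_t=\sigma_t\sqrt{2\ell_t},\qquad\delta_t=C_1\sigma_t\big(\sqrt n\,h^{K/2}+\sqrt{kh\ell_t}\big).$$

**The tensor estimator.** Let $T\ge2$ be the smallest integer with $\delta_{T+1}\ge\sqrt{2n}\,(\|\mathcal Y^{(1)}\|_\infty+\tau_1)$. Set $\widehat{\mathcal W}^{(T+1)}=0$. For $t=T,T-1,\dots,2$:

1. Let $\Gamma_t$ be the set of entries where $|\mathcal Y^{(t+1)}-\widehat{\mathcal W}^{(t+1)}|>\delta_{t+1}+\tau_{t+1}$.
2. Let $\mathcal Z$ equal $\mathcal Y^{(t)}$ outside $\Gamma_t$. On $\Gamma_t$, let it equal $\widehat{\mathcal W}^{(t+1)}$ plus fresh independent $N(0,\sigma_t^2)$ noise.
3. Set $\widehat{\mathcal W}^{(t)}_\omega=P_\omega(\mathcal Z)$ for every $\omega$.

Output $\widehat{\mathcal W}=\widehat{\mathcal W}^{(2)}$. The noisiest copies are used first, so the final error does not depend on the number of rounds.

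**The facewise estimator.** Apply the same procedure with $K=2$ to every face, keeping $N=n^K$ in $\ell_t$. Then $\mathcal B$ is a truncated singular value decomposition, and (6) is least squares over a ball. The number of rounds is $O(\log(N+\|\mathcal Y^{(1)}\|_\infty/\sigma))$, so the running time is polynomial. For $K\ge3$ we do not claim that the tensor estimator is efficient.

## 6 Conclusions

We determined the threshold for locating gross corruption against an incoherent low-rank background with arbitrary singular values. It equals the oracle threshold over a wide range of ranks and then grows polynomially. For orders three and higher, the statistical and low-degree transitions occur at different ranks.

Some gaps remain. Outside the sharp ranges above, our bounds differ by logarithmic factors. For bounded rank they can differ by more: for matrices, the second term lies between $H^{2/3}$ and $H$. The upper bounds use Gaussian noise of known variance and corruption that does not depend on the noise. The low-degree bound is evidence of computational hardness, and it does not cover all polynomial-time algorithms.

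## Appendix A: Proof of Theorem 1

**Lemma 1.** *Let $kh\le1/2$ and $\mathcal Z=\mathcal W^*+\mathcal S+\mathcal G$. Here $\mathcal W^*\in\mathbb W(r,h)$, the tensor $\mathcal S$ is fixed with admissible support and $\|\mathcal S\|_\infty\le b$, and $\mathcal G$ has independent $N(0,\varsigma^2)$ entries. For each $\omega$ and $\ell>0$, with probability at least $1-4e^{-\ell}$,*

$$|P_\omega(\mathcal Z)-\mathcal W^*_\omega|\le C_0\Big[\varsigma\big(\sqrt n\,h^{K/2}+\sqrt{h\ell}\big)+\sqrt{kh}\,b\Big],$$

*where $C_0$ depends only on $K$.*

*Proof.* Use the superscripts $\circ$ and $\prime$ for the pieces of every tensor, as in Section 5. Let $\mathbf w,\mathbf s,\mathbf g$ be the pieces of $\mathcal W^*,\mathcal S,\mathcal G$ that correspond to $\mathbf y$.

Let $\mathbf Q$ be the projector onto the mode-$j$ space of $\mathcal W^*$, and write $i=i_j$. Every $\mathbf f$ in this space satisfies $f_i=\sum_{l\ne i}Q_{il}f_l/(1-Q_{ii})$. The coefficient vector $\boldsymbol\alpha_j$ has squared norm $Q_{ii}/(1-Q_{ii})\le2h$. Applying these relations mode by mode gives

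$$\mathcal W'=\mathcal W^\circ\times_1\boldsymbol\alpha_1,\qquad\mathcal W^*_\omega=\langle\boldsymbol\alpha_1,\mathbf w\rangle,\qquad\langle\mathbf u,\mathbf w\rangle=\langle\mathcal W^\circ,\mathbf u\otimes\boldsymbol\alpha_2\otimes\dots\otimes\boldsymbol\alpha_K\rangle$$

for every vector $\mathbf u$.

Put $\lambda=\|\mathcal S^\circ+\mathcal G^\circ\|$ and $\nu=\|\Pi(\mathcal S'+\mathcal G')\|$. Since $\mathcal W^\circ$ is a candidate for $\mathcal B$, we have $\|\mathcal B-\mathcal W^\circ\|\le2\lambda$. The map $\Pi$ does not increase the injective norm, and it fixes $\mathcal B\times_1\boldsymbol\alpha_1$. Hence the objective in (6) is at most $2\lambda\sqrt{2h}+\nu$ at $\boldsymbol\alpha_1$, and so also at $\widehat{\boldsymbol\alpha}$.

For $\mathbf u=\widehat{\boldsymbol\alpha}-\boldsymbol\alpha_1$, which has norm at most $2\sqrt{2h}$, it follows that

$$\|\mathcal B\times_1\mathbf u\|\le4\lambda\sqrt{2h}+2\nu,\qquad\|\mathcal W^\circ\times_1\mathbf u\|\le8\lambda\sqrt{2h}+2\nu .$$

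Therefore

$$|P_\omega(\mathcal Z)-\mathcal W^*_\omega|\le(2h)^{(K-1)/2}\big(8\lambda\sqrt{2h}+2\nu\big)+|\langle\widehat{\boldsymbol\alpha},\mathbf s\rangle|+|\langle\widehat{\boldsymbol\alpha},\mathbf g\rangle|. \tag{7}$$

The mode-1 unfolding of $\mathcal S$ has at most $k^{K-1}$ nonzero entries per row and $k$ per column. Its spectral norm is thus at most $k^{K/2}b$, and this bounds $\|\mathcal S^\circ\|$. Also $\|\mathcal S'\|_F\le k^{(K-1)/2}b$ and $\|\mathbf s\|_2\le\sqrt k\,b$.

The projector $\Pi$ is independent of $\mathcal G'$, and $\widehat{\boldsymbol\alpha}$ is independent of $\mathbf g$. By (3) and the Gaussian tail bound, with probability at least $1-4e^{-\ell}$,

$$\lambda\le k^{K/2}b+C\varsigma(\sqrt n+\sqrt\ell),\qquad\nu\le k^{(K-1)/2}b+C\varsigma(\sqrt r+\sqrt\ell),\qquad|\langle\widehat{\boldsymbol\alpha},\mathbf g\rangle|\le2\varsigma\sqrt{h\ell}.$$

Substitute these into (7), and use $r\le hn$ and $kh\le1$. ∎

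*Proof of Theorem 1.* Take $C_1=14C_0$ and $c_0=\min(1/2,(8C_0)^{-2})$. For each $t$, the event $\|\mathcal E^{(t)}\|_\infty\le\tau_t$ fails with probability at most $2Ne^{-\ell_t}$.

We first check the starting point. Let $M=\|\mathcal W^*\|_\infty$, and let $\mathbf f$ be a fiber of $\mathcal W^*$ containing an entry of modulus $M$. Incoherence gives $\|\mathbf f\|_2^2\ge M^2/h$. The corrupted positions contribute at most $kM^2\le M^2/(2h)$ to this sum. Some uncorrupted entry therefore has modulus at least $M/\sqrt{2n}$. If $\|\mathcal E^{(1)}\|_\infty\le\tau_1$, then $M\le\delta_{T+1}$.

Now condition on $\mathcal Y^{(1)}$, which fixes $T$, and on all data used before step 2 of round $t$. Suppose that

$$\|\widehat{\mathcal W}^{(t+1)}-\mathcal W^*\|_\infty\le\delta_{t+1}\quad\text{and}\quad\|\mathcal E^{(t+1)}\|_\infty\le\tau_{t+1}.$$

Then $\Gamma_t\subseteq\operatorname{supp}\mathcal V^*$, and $|\mathcal V^*|\le2(\delta_{t+1}+\tau_{t+1})$ outside $\Gamma_t$. Hence $\mathcal Z$ has the form required by Lemma 1, with $\varsigma=\sigma_t$ and

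$$b=2(\delta_{t+1}+\tau_{t+1})\le4(\delta_t+\tau_t).$$

We have $\sqrt{kh}\,\tau_t\le\sqrt2\,\delta_t/C_1$. Except with probability $4Ne^{-\ell_t}$, Lemma 1 gives

$$\|\widehat{\mathcal W}^{(t)}-\mathcal W^*\|_\infty\le\frac{C_0(1+4\sqrt2)}{C_1}\delta_t+4C_0\sqrt{kh}\,\delta_t\le\delta_t .$$

By induction the final error is at most $\delta_2$. The total failure probability is at most $\sum_{t\ge1}6Ne^{-\ell_t}\le1/N$. This proves part 1.

The column and row spaces of a face lie in the first two mode spaces of $\mathcal W^*$. Every face therefore belongs to the matrix class $\mathbb W(r,h)$. The same argument with $K=2$, and a union bound over all $N$ entries, proves part 2. ∎

## Appendix B: Proofs of Theorems 2 and 3

*Proof of Theorem 2.* We have $\|\mathcal E\|_\infty\le\sigma\sqrt{2\log N}$ except with probability $1/\sqrt{\pi\log N}$. On the support of $\mathcal V^*$, we have $|\mathcal E|\le\sigma(\sqrt{2\log s}+(\log N)^{1/4})$ except with probability $e^{-\sqrt{\log N}/2}$.

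Intersect these events with that of Theorem 1. No uncorrupted entry then enters $\widehat S$. The error of $\widehat{\mathcal V}$ is at most $\sigma\sqrt{2\log N}+\delta$ on $\widehat S$, and at most twice this on the rest of the support. This gives (4). Under the stated condition on $a$, every corrupted entry exceeds the threshold defining $\widehat S$. ∎

*Proof of Theorem 3.* For small $c_\eta$ and large $n$, we have $2\delta+\sigma(\log N)^{1/4}<\eta a_0$. Part 1 follows from Theorem 2.

For part 2, let $S$ be admissible with $|S|\le s$. Call an entry outside $S$ *free* if adding it keeps the set admissible. Full fibers block at most $Kns/k\le N/4$ entries. Full slices block at most $Kn^{K-1}s/k^{K-1}\le N/4$ entries. Since $s\le N/8$, at least $N/4$ entries are free. In particular, admissible sets of size $s$ exist.

Take $\mathcal W^*=0$ and $\mathcal V^*=a\mathbf 1_S$, with $S$ uniform among admissible sets of size $s$. The Bayes rule maximizes $\sum_{e\in S}\mathcal Y_e$ over these sets. It fails whenever some free entry is larger than some entry of $S$, since exchanging the two increases the sum.

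The largest free entry is at least $\sigma\sqrt{2\log N}-o_P(\sigma\sqrt{\log N})$. The smallest entry of $S$ is at most $a-\sigma\sqrt{2\log s}+o_P(\sigma\sqrt{\log N})$. If $a\le(1-\eta)a_0$, the Bayes rule fails with probability tending to one. ∎

## Appendix C: Proof of Theorem 4

Set $\sigma=1$. Index each mode by $\{0,\dots,n-1\}$, and let $\omega=(0,\dots,0)$.

A *vertex* is a pair consisting of a mode and an index. It is *special* if the index is $0$, and *ordinary* otherwise. An entry $e$ contains one vertex from each mode and is determined by its ordinary vertices. Let $o(e)$ be their number.

A *cover* is a set of entries other than $\omega$ that contains each ordinary vertex an even number of times and each special vertex an odd number of times. The graph of a set of entries is the bipartite incidence graph between those entries and their ordinary vertices. We call the set *connected*, or a *tree*, if its graph is.

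### C.1 The priors

A *pattern of size $R$* is an order-$K$ array $\mathcal C$ whose labels in each mode are $0$ and $R$ other symbols. We require that $\mathcal C_{0,\dots,0}=1$, that $\|\mathcal C\|_\infty\le K$, and that every fiber of $\mathcal C$ sums to zero.

Assume $H\ge2R^2$, and put

$$n_0=\lfloor(n-1)/R\rfloor,\qquad\rho=hn_0/R,\qquad H_1=\rho/\sqrt n .$$

Then $n_0\ge n/(2R)$, so

$$H_1\ge H/(2R^2)\ge1,\qquad H_1\le H,\qquad H_1^2\le\rho,\qquad hn_0\ge1 .$$

In each mode, give index $0$ the label $0$, and give each other label to $n_0$ indices. Define

$$J_e=\tfrac a2\,\rho^{-o(e)/2}\,\mathcal C_{\text{labels of }e},$$

with $J_e=0$ if $e$ contains an unlabeled index.

The tensor $(J_e)$ lies in $\mathbb W(R,h)$. Indeed, each fiber $\mathbf f$ has $f_0=c_0$ and takes the value $c_\lambda/\sqrt\rho$ at the indices with label $\lambda\ne0$, where $c_0+\sum_{\lambda\ne0}c_\lambda=0$. Such vectors form a space of dimension $R$. In this space,

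$$f_0^2\le R\sum_{\lambda\ne0}c_\lambda^2\le h\|\mathbf f\|_2^2,\qquad f_i^2\le\|\mathbf f\|_2^2/n_0\le h\|\mathbf f\|_2^2\quad(i\ne0).$$

Now give every vertex an independent uniform sign. Let $X_e$ be the product of the signs in $e$, and put $U=X_\omega$. A set $F$ of entries other than $\omega$ is a cover exactly when $\prod_{e\in F}X_e=U$ identically.

Under both priors, $\mathcal W^*_e=J_eX_e$. This tensor still lies in $\mathbb W(R,h)$. Under the first prior $\mathcal V^*=0$. Under the second, the only nonzero entry of $\mathcal V^*$ is $\mathcal V^*_\omega=-aU$.

Let $\mathcal Y_-$ denote the observations other than $\mathcal Y_\omega$. Define $q$ as the smallest number such that

$$\big(\mathbb E[Ug(\mathcal Y_-)]\big)^2\le q\,\mathbb Eg(\mathcal Y_-)^2$$

for all polynomials $g$ of degree at most $D$.

It suffices to prove $q\le\gamma^2/2$. To see this, note that the second law of $\mathcal Y$ is obtained from the first by negating $\mathcal Y_\omega$. Let $f_{\rm odd}$ be the part of $f$ that is odd in $\mathcal Y_\omega$. Then

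$$\mathbb E_0f-\mathbb E_1f=2\,\mathbb E_0f_{\rm odd},\qquad 2\,\mathbb E_0f_{\rm odd}^2\le\mathbb E_0f^2+\mathbb E_1f^2 .$$

Under the first law, $\mathcal Y_\omega=U\xi$, where $\xi\sim N(a/2,1)$ is independent of $(U,\mathcal Y_-)$. Thus $f_{\rm odd}(\mathcal Y)=Uf_{\rm odd}(\xi,\mathcal Y_-)$. Conditioning on $\xi$ gives $|\mathbb E_0f_{\rm odd}|\le(q\,\mathbb E_0f_{\rm odd}^2)^{1/2}$. This proves (5) with $\sqrt{2q}$ in place of $\gamma$.

### C.2 Patterns without small tree covers

Put $\boldsymbol\Delta=\mathbf e_0-\mathbf e_\infty$, where $\infty$ is a label. The array $\boldsymbol\Delta^{\otimes K}$ is a pattern of size $1$. Every cover has at least two ordinary vertices: it has at least one, and that vertex lies in two distinct entries. The next lemma replaces two by any number.

**Lemma 2.** *For each integer $L\ge2$, there is a pattern of size $R\le KL^{K-1}$ with the following property. Every cover that is a tree and consists of entries with $J_e\ne0$ has at least $L$ ordinary vertices.*

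*Proof.* Besides $0$ and $\infty$, mode $j$ has two kinds of labels:

- *grid labels* $\mathbf l=(l_i)_{i\ne j}\in\{1,\dots,L\}^{K-1}$;
- *path labels* $(m,p)$, for modes $m\ne j$ and $1\le p<L$.

We identify $(m,0)$ with $0$ and $(m,L)$ with $\infty$. The number of nonzero labels is $1+L^{K-1}+(K-1)(L-1)\le KL^{K-1}$. Define

$$\mathcal C=\boldsymbol\Delta^{\otimes K}-\sum_{m=1}^K\sum_{\mathbf l}\bigotimes_{j=1}^K\mathbf f_j^{m,\mathbf l},\qquad
\mathbf f_j^{m,\mathbf l}=\begin{cases}\mathbf e_{\mathbf l}-\mathbf e_\infty,&j=m,\\ \mathbf e_{(m,l_j-1)}-\mathbf e_{(m,l_j)},&j\ne m,\end{cases}$$

where $\mathbf l$ ranges over the grid labels of mode $m$. Every factor sums to zero, so every fiber does too.

For fixed $m$, the terms with $\mathbf e_\infty$ in mode $m$ telescope in the other modes. The nonzero entries of $\mathcal C$ are therefore of two kinds.

- A *grid entry* has a grid label $\mathbf l$ in one mode $m$, and the label $(m,l_j-1)$ or $(m,l_j)$ in each other mode $j$. Its value is $\pm1$.
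- An entry in $\{0,\infty\}^K$ with $t$ labels equal to $\infty$ has value $(-1)^t(1-t)$. It vanishes for $t=1$.

Thus $\mathcal C$ is a pattern.

We claim that every cover on which $J$ is nonzero contains a vertex labeled $\infty$. Choose signs $\epsilon_1,\dots,\epsilon_K$ with product $-1$. In mode $j$, assign $\epsilon_j$ to the label $0$ and to path labels, and assign $-\epsilon_j$ to grid labels. Then $U=-1$, whereas $X_e=1$ for each grid entry without the label $\infty$. So no set of such entries is a cover, which proves the claim.

Give $(m,p)$ depth $p$, and give $\mathbf l$ depth $\max_il_i$. In particular, $0$ has depth $0$ and $\infty$ has depth $L$. By the description above, if $e\ne\omega$, $J_e\ne0$, and $e$ contains a vertex of depth $p$, then it contains another vertex of depth at least $p-1$.

Start at a vertex labeled $\infty$ in a tree cover. While the current depth is at least $2$, choose an entry of the cover that contains the current vertex and differs from the entry just used. This is possible because the vertex has degree at least two. Move to another vertex of that entry whose depth is smaller by at most one. This vertex is ordinary.

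The walk never backtracks, so in a tree it never repeats a vertex. It must therefore end, and it can end only at depth $1$. It visits at least $L$ ordinary vertices. ∎

### C.3 An expansion over covers

**Lemma 3.** *Suppose that $|J_e|\le1$ for all $e\ne\omega$. Then*

$$q\le\sum_T\prod_{e\in T}56J_e^2,$$

*where $T$ ranges over nonempty unions of inclusion-minimal covers with $|T|\le D$.*

*Proof.* For $e\ne\omega$, write $\mathcal Y_e=X_e\zeta_e$. The variables $\zeta_e\sim N(J_e,1)$ are independent of each other and of the vertex signs. Condition on all $|\zeta_e|$. The signs $\eta_e=\operatorname{sign}\zeta_e$ are then independent with means $\theta_e=\tanh(J_e|\zeta_e|)$. Superscripts will denote products over a set of entries.

A polynomial of degree at most $D$ has the form $g=\sum_{|F|\le D}g_FX^F\eta^F$, with coefficients depending on the $|\zeta_e|$. For $D=\infty$, every function has this form. Averaging $Ug$ over the vertex signs gives

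$$\bar g=\sum_{F\text{ a cover},\ |F|\le D}g_F\,\eta^F,\qquad \mathbb E[Ug]=\mathbb E\bar g,\qquad\mathbb E\bar g^2\le\mathbb Eg^2 .$$

Let $I(F)$ indicate that $F$ contains a cover. Its Möbius transform is $M(T)=\sum_{F\subseteq T}(-1)^{|T\setminus F|}I(F)$. It satisfies $\sum_{T\subseteq F}M(T)=I(F)$, $|M(T)|\le2^{|T|}$ and $M(\emptyset)=0$.

Suppose some $e\in T$ belongs to no minimal cover contained in $T$. Then the terms for $F$ and $F\cup\{e\}$ cancel, and $M(T)=0$. So $M$ is supported on nonempty unions of minimal covers.

Put $\chi_e=(\eta_e-\theta_e)/(1-\theta_e^2)$ and

$$\Psi=\sum_{|T|\le D}M(T)\,\theta^T\chi^T .$$

Conditionally on the $|\zeta_e|$, the expectation of $\chi^T\eta^F$ is $\theta^{F\setminus T}$ if $T\subseteq F$, and zero otherwise. For every cover $F$ with $|F|\le D$, the conditional expectation of $\Psi\eta^F$ is therefore $\theta^F$, the same as that of $\eta^F$. Hence $\mathbb E\bar g=\mathbb E[\Psi\bar g]$, and $q\le\mathbb E\Psi^2$ by Cauchy–Schwarz.

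The $\chi^T$ are conditionally orthogonal, so

$$\mathbb E\Psi^2=\sum_{|T|\le D}M(T)^2\prod_{e\in T}\mathbb E\frac{\theta_e^2}{1-\theta_e^2}.$$

Finally,

$$\mathbb E\frac{\theta_e^2}{1-\theta_e^2}=\mathbb E\sinh^2(J_e\zeta_e)=\frac{e^{4J_e^2}-1}{4}\le14J_e^2 .\qquad∎$$

### C.4 Counting

Put $A^2=56K^2a^2$, so that $56J_e^2\le A^2\rho^{-o(e)}$. The *weight* of a set $T$ is $\prod_{e\in T}A^2\rho^{-o(e)}$. A *core* is a nonempty connected set of entries other than $\omega$ in which every ordinary vertex that occurs has degree at least two.

**Lemma 4.** *Choose $\Lambda$ with $\beta:=2Ke^K/\Lambda^2\le1/2$. Suppose that*

$$A\le H_1/\Lambda,\qquad A^2\le(H_1/\Lambda)^K(Kd)^{1-K/2}. \tag{8}$$

*Consider all cores with at most $Kd$ ordinary vertices, excluding trees with fewer than $L$ ordinary vertices. Their total weight is at most*

$$\Sigma:=2\beta+2A^2\big(2Ke^KA^2/H_1^2\big)^L .$$

*Proof.* Let $T$ be a core with $v$ ordinary vertices. The degree condition and connectedness give

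$$\sum_{e\in T}o(e)\ge2v,\qquad\sum_{e\in T}(o(e)-1)\ge v-\kappa,$$

where $\kappa=1$ for trees and $\kappa=0$ otherwise. For $z,u\ge1$, the weight of $T$ is thus at most

$$u^\kappa(z^2u)^{-v}\prod_{e\in T}A^2\rho^{-o(e)}z^{o(e)}u^{o(e)-1}.$$

There are at most $(eKn/v)^v$ choices for the set of ordinary vertices. Each choice supports at most $v^j$ entries with $o(e)=j$. Sum over all subsets of these entries, and put $w=vzu/\rho$. The entries with $j=1$ contribute at most $(1+A^2z/\rho)^v$. The others contribute at most $\exp(A^2u^{-1}\sum_{j=2}^Kw^j)$. For given $v$ and $\kappa$, the total weight is therefore at most

$$u^\kappa\left[eK\Big(\frac{vu}{w^2H_1^2}+\frac{A^2}{wH_1^2}\Big)\right]^v\exp\Big(\frac{A^2}u\sum_{j=2}^Kw^j\Big). \tag{9}$$

This holds for any $u\ge1$ and $w\ge vu/\rho$. If $u=1$, it bounds trees and non-trees together.

*Case $v\le A^2$.* Take $u=A^2/v$ and $w=1$. This is allowed because $A^2\le H_1^2\le\rho$. Then (9) is at most

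$$A^{2\kappa}\big(2Ke^KA^2/H_1^2\big)^v .$$

The expression in parentheses is at most $\beta$, by (8).

*Case $A^2<v\le Kd$.* Take $u=1$ and $w=\Lambda\sqrt v/H_1$. This is allowed because $v\le Kn\le\Lambda^2n$. The two inequalities in (8) give $A^2w^j\le v$ for $j=2$ and $j=K$, and hence for all $j$ between them. Also

$$\frac v{w^2H_1^2}=\Lambda^{-2},\qquad\frac{A^2}{wH_1^2}\le\frac A{\Lambda H_1}\le\Lambda^{-2}.$$

So (9) is at most $\beta^v$.

Summing the two geometric series proves the lemma. ∎

### C.5 Completion of the proof

A minimal cover is connected. Indeed, each component of a cover has even degree at all ordinary vertices. Since every entry has one vertex per mode, each special degree in the component has the same parity as its number of entries. Some component has odd size and is therefore itself a cover.

Now take a set $T$ that contributes a nonzero term in Lemma 3. Each component of $T$ is a union of covers, and hence a core. It has at most $K\min(D,n)=Kd$ ordinary vertices. If it is a tree, it contains a tree cover on which $J$ is nonzero. It then has at least $L$ ordinary vertices, where $L=2$ for the pattern $\boldsymbol\Delta^{\otimes K}$, and $L$ is the parameter of Lemma 2 for the other pattern.

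Under (8), we have $J_e^2\le A^2/\rho\le1$ for $e\ne\omega$. A set is determined by its components, so Lemmas 3 and 4 give

$$q\le e^\Sigma-1 .$$

Choose $\Lambda$ so large that $\beta\le1/2$ and $e^{6\beta}-1\le\gamma^2/2$. It remains to verify (8) and $\Sigma\le6\beta$.

Under condition 1, use $\boldsymbol\Delta^{\otimes K}$, with $R=1$ and $L=2$. Then $H_1\ge H/2$. For small $c_\gamma$, (8) holds, and

$$\Sigma=2\beta+8K^2e^{2K}A^6/H_1^4\le3\beta .$$

Under condition 2, use Lemma 2 with $L=\lceil2\log_2H\rceil$. For a large enough constant $C$ in the theorem, we have $R\le r$ and $H\ge2R^2$. Also $R^K\le C(\log H)^{K(K-1)}$ and $H_1\ge H/(2R^2)$. Thus (8) holds for small $c_\gamma$. Since $A\le H$,

$$\Sigma\le2\beta+2H^2\beta\,2^{-(L-1)}\le6\beta .$$

In both cases $q\le\gamma^2/2$, which proves Theorem 4. ∎

## References

[1] E. Abbe and E. Boix-Adserà. An information-percolation bound for spin synchronization on general graphs. *Annals of Applied Probability*, 2020.

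[2] A. Agarwal, S. Negahban, and M. J. Wainwright. Noisy matrix decomposition via convex relaxation: Optimal rates in high dimensions. *Annals of Statistics*, 2012.

[3] A. Agarwal, D. Shah, D. Shen, and D. Song. On robustness of principal component regression. *Journal of the American Statistical Association*, 2021.

[4] C. Butucea, M. Ndaoud, N. A. Stepanova, and A. B. Tsybakov. Variable selection with Hamming loss. *Annals of Statistics*, 2018.

[5] J.-F. Cai, J. Li, and D. Xia. Generalized low-rank plus sparse tensor estimation by fast Riemannian optimization. arXiv:2103.08895.

[6] E. J. Candès, X. Li, Y. Ma, and J. Wright. Robust principal component analysis? *Journal of the ACM*, 2011.

[7] V. Chandrasekaran, S. Sanghavi, P. A. Parrilo, and A. S. Willsky. Rank-sparsity incoherence for matrix decomposition. *SIAM Journal on Optimization*, 2011.

[8] Y. Chen. Incoherence-optimal matrix completion. *IEEE Transactions on Information Theory*, 2015.

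[9] Y. Chen, J. Fan, C. Ma, and Y. Yan. Bridging convex and nonconvex optimization in robust PCA: Noise, outliers, and missing data. *Annals of Statistics*, 2021.

[10] H. Dong, T. Tong, C. Ma, and Y. Chi. Fast and provable tensor robust principal component analysis via scaled gradient descent. arXiv:2206.09109.

[11] V. Farias, A. A. Li, and T. Peng. Near-optimal entrywise anomaly detection for low-rank matrices with sub-exponential noise. In *ICML*, 2021.

[12] Q. Gu, H. Gui, and J. Han. Robust tensor decomposition with gross corruption. In *NIPS*, 2014.

[13] D. Hsu, S. M. Kakade, and T. Zhang. Robust matrix decomposition with sparse corruptions. *IEEE Transactions on Information Theory*, 2011.

[14] D. Kunisky, A. S. Wein, and A. S. Bandeira. Notes on computational hardness of hypothesis testing: Predictions using the low-degree likelihood ratio. arXiv:1907.11636.

[15] J. Leiner, B. Duan, L. Wasserman, and A. Ramdas. Data fission: Splitting a single data point. *Journal of the American Statistical Association*, 2025.

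[16] P. Netrapalli, U. N. Niranjan, S. Sanghavi, A. Anandkumar, and P. Jain. Non-convex robust PCA. In *NIPS*, 2014.

[17] Y. Polyanskiy and Y. Wu. Application of the information-percolation method to reconstruction problems on graphs. *Mathematical Statistics and Learning*, 2019.

[18] T. Schramm and A. S. Wein. Computational barriers to estimation from low-degree polynomials. *Annals of Statistics*, 2022.

[19] Y. Shen and D. Xia. Quantile and pseudo-Huber tensor decomposition. arXiv:2309.02698.

[20] Y. Sohn and A. S. Wein. Sharp phase transitions in estimation with low-degree polynomials. In *STOC*, 2025.

[21] R. Tomioka and T. Suzuki. Spectral norm of random tensors. arXiv:1407.1870.

[22] A. Zhang and D. Xia. Tensor SVD: Statistical and computational limits. *IEEE Transactions on Information Theory*, 2018.

[23] Y. Zhu. How well can we learn large factor models without assuming strong factors? arXiv:1910.10382.
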